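# The Value-1 Problem for Multiple-Environment Concurrent Games with Parity Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiple-environment game is a finite set of concurrent stochastic games, called environments, with the same finite sets of states and actions. The controller observes the states and its own actions, but neither the environment nor the actions of its opponent. The opponent knows the environment and the entire past.

We prove that it is PSPACE-complete to decide whether the controller can satisfy a parity objective with probability arbitrarily close to 1 in all environments. The same holds for probability exactly 1. For Büchi objectives and a fixed number of environments, both problems are in P. The value-1 problem was known to be decidable without an opponent, and with a single environment, while it is undecidable under general partial observation. The proof reduces the problem, recursively on the set of environments, to a perfect-information game whose transition probabilities are the geometric means of those of the environments. It also shows that if the value is below 1, then one counter-strategy per environment witnesses this against all strategies of the controller.

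## 1 Introduction

A controller often faces two kinds of uncertainty. The first is *static*: the system follows one of several models, and the controller is not told which. The second is *strategic*: another agent acts on the system and adapts to the controller. For each kind there is a standard finite model with a decidable value-1 problem. This problem, also called limit-sure winning, asks whether an objective can be satisfied with probability arbitrarily close to 1.

Static uncertainty is described by the multiple-environment Markov decision processes (MEMDPs) of Raskin and Sankur [21]. Almost-sure winning in MEMDPs is PSPACE-complete [25, 26]. Chatterjee, Doyen, Raskin and Sankur [11] proved the same for limit-sure parity, and gave an algorithm that approximates the value. Approximation has since been made more efficient [6] and, for reachability, extended to posterior-deterministic POMDPs [14]. None of these models has an opponent.

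Strategic uncertainty is described by concurrent stochastic games. Their limit-sure parity problem was solved by de Alfaro and Henzinger [12] (see also [10]), for a known transition function.

We study the two together. The environment is fixed and hidden, the opponent knows it, and the actions of the opponent are hidden as well. In the language of game theory, these are stochastic games with incomplete information on one side and imperfect monitoring, in the tradition of Aumann and Maschler [2]. They can also be read as robust MDPs in which one of finitely many $s$-rectangular polytopes, given by their vertices, is selected initially, and the transition probabilities then vary adversarially within it. The relation between $s$-rectangular uncertainty and concurrent games is discussed in [24].

General results on partial observation do not settle this model. Almost-sure Büchi is decidable in games with signals [5]. But limit-sure reachability [15] and almost-sure parity [3] are undecidable even without an opponent.

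The methods for MEMDPs do not apply either. They identify the environment by sampling a transition whose probability depends on it. Consider instead a player who must find out which of two dealers is at the table. Each dealer has several packs and secretly chooses one for every draw, so he may be able to imitate the other dealer. The player may be able to break the imitation only by a risky move. A dealer may also cheat infinitely often, yet so rarely that the evidence never becomes conclusive. Section 4.1 gives examples of these effects.

Our main result is that limit-sure parity in multiple-environment games is decidable, and PSPACE-complete. Thus an informed opponent with simultaneous, hidden moves does not raise the complexity established in [11]. We deduce that almost-sure parity is PSPACE-complete too.

The proof uses a perfect-information game that we call the *affinity game*. The opponent announces one mixed action for each environment. The next state is drawn according to the geometric mean of the resulting distributions. The total mass of this mean is less than 1 unless the distributions coincide, and the missing mass counts as a win for the controller. Learning thereby becomes an ordinary probabilistic event, which can be weighed against risk and against progress on the parity objective.

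The mass of a geometric mean is the classical affinity of several distributions [17, 20]. Its use for testing convex hypotheses goes back to Le Cam and Birgé (see [16, 18]), and testing against an adaptive adversary is studied in [7]. Our analysis of perfect-information games borrows signatures from [23], value functions on histories from [19], and hierarchies of small weights from [1, 12, 13]. What is new, to our knowledge, is the exact reduction to the affinity game and the decidability results that follow from it.

Overall, the qualitative theory of MEMDPs survives the addition of an opponent. Our results assume finitely many environments and observable states, and we do not address the computation of values below 1.

## 2 Definitions

We write $\mathcal D(X)$ for the set of probability distributions on a finite set $X$, and $\mathbf 1_Z$ for the indicator function of a set $Z$.

A *multiple-environment game* is a tuple $G=\langle Q,(A_q)_{q\in Q},(B_q)_{q\in Q},(\delta_e)_{e\in E}\rangle$, where $Q$, $E$, $A_q$ and $B_q$ are finite and nonempty. In state $q$, the controller and the opponent simultaneously choose actions $a\in A_q$ and $b\in B_q$. In environment $e$, the next state is then drawn from $\delta_e(q,a,b)\in\mathcal D(Q)$. Games are given explicitly, with rational probabilities in binary. MEMDPs are the games where every $B_q$ is a singleton, and ordinary concurrent games are those where $E$ is a singleton.

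**Histories and strategies.** A *run* is an infinite sequence $q_0a_0q_1a_1\dots$ with $a_i\in A_{q_i}$. We do not require its transitions to have positive probability. A *history* is a finite prefix of a run that ends in a state.

A *strategy* $\sigma$ maps each history ending in $q$ to a distribution on $A_q$. A *counter-strategy* $\tau$ maps each such history, together with the earlier actions of the opponent, to a distribution on $B_q$. We write $\mathbb P_q^{\sigma,\tau}(G[e],\cdot)$ for the induced measure on runs from $q$ in environment $e$. Visible opponent actions, or any finite signal about them, are a special case, obtained by recording them in the state.

**Objectives.** For $p:Q\to\mathbb N$, the objective $\varphi=\mathsf{Parity}(p)$ requires that the least priority occurring infinitely often be even. It is prefix-independent. Without loss of generality, the priorities of $G$ lie in $\{2,\dots,d\}$, where $d\ge4$ is even and $d=O(|Q|)$. The objective is *Büchi* if they lie in $\{2,3\}$. Reachability and safety reduce to Büchi by using sink states.

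**Decision problems.** Let $K\subseteq E$. A state $q$ is *limit-sure winning* for $K$ if for every $\varepsilon>0$ there is a strategy $\sigma$ such that
$$\mathbb P_q^{\sigma,\tau}(G[e],\varphi)\ge 1-\varepsilon\qquad\text{for all }e\in K\text{ and all }\tau .$$
It is *almost-sure winning* for $K$ if this holds with $\varepsilon=0$. We denote the two sets of states by $\mathsf{LS}(K)$ and $\mathsf{AS}(K)$. Both shrink as $K$ grows, and both equal $Q$ for $K=\varnothing$. The *limit-sure* and *almost-sure problems* ask whether a given state is in $\mathsf{LS}(E)$ and $\mathsf{AS}(E)$, respectively.

**Results.** Theorem 7 characterizes $\mathsf{LS}(K)$. Theorems 10 and 13 show that the two problems are PSPACE-complete for parity, and solvable in time $2^{O(|E|)}\cdot\mathrm{poly}(|G|)$ for Büchi. Theorem 11 shows that the limit-sure problem is in EXPTIME when each environment has its own parity objective.

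## 3 Games with Announcements

In the affinity game the opponent has infinitely many moves, and the transition probabilities are not linear in these moves. We therefore cannot use [12] directly. This section proves what we need.

An *announcement game* $H$ has a finite state set $S$. In state $s$, the opponent announces an element $y$ of a nonempty compact set, and the controller then picks $a$ from a nonempty finite set. The next state is drawn from $P_{s,y,a}\in\mathcal D(S)$, which is continuous in $y$. For $f:S\to\mathbb R$, let
$$\Phi_s(f)=\max_y\min_a\sum_{s'}P_{s,y,a}(s')f(s'),\qquad \Phi^*_s(f)=-\Phi_s(-f)=\min_y\max_a\sum_{s'}P_{s,y,a}(s')f(s').$$

An *operator* is a family $\Psi=(\Psi_s)_{s\in S}$ of monotone maps $\mathbb R^S\to\mathbb R$ such that $\Psi_s(\alpha f+\beta)=\alpha\Psi_s(f)+\beta$ for all $\alpha>0$ and $\beta\in\mathbb R$. Both $\Phi$ and $\Phi^*$ are operators.

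A *$\Psi$-potential* for an objective, from a state $s_0$, is a function $\ell$ from the finite state sequences starting in $s_0$ to $[0,1]$ such that:

- **(P1)** $\Psi_s\big(s'\mapsto\ell(hs')\big)\le\ell(h)$ for every sequence $h$ ending in $s$;
- **(P2)** on every infinite sequence that violates the objective, $\ell$ equals 1 on all sufficiently long prefixes.

Its *cost* is $\ell(s_0)$. Intuitively, $\ell(h)$ bounds the probability of losing after $h$.

### 3.1 Fixpoints and Ranks

Fix an operator $\Psi$ and priorities $p:S\to\{1,\dots,d\}$ with $d$ even. For $Z_1,\dots,Z_d\subseteq S$, let $\mathsf{Pre}(Z_1,\dots,Z_d)$ be the set of states $s$ such that
$$\forall w_1\,\exists w_2\,\forall w_3\cdots:\quad \Psi_s\Big(\sum_{\text{even }j\le p(s)}w_j\mathbf 1_{S\setminus Z_j}-\sum_{\text{odd }j\le p(s)}w_j\mathbf 1_{Z_j}\Big)\ \lhd_s\ 0. \tag{1}$$
The weights range over the positive reals. The relation $\lhd_s$ is $\le$ if $p(s)$ is even, and $<$ if $p(s)$ is odd. The map $\mathsf{Pre}$ is monotone. With $\mu$ and $\nu$ denoting least and greatest fixpoints, define
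$$\mathsf{Win}(X)=\nu Z_2\,\mu Z_3\cdots\nu Z_d.\ \mathsf{Pre}(X,Z_2,\dots,Z_d),$$
$$\mathsf{Lim}(\Psi,p)=\mathsf{Win}(\varnothing),\qquad \mathsf{Pos}(\Psi,p)=\mu X.\,\mathsf{Win}(X).$$

**Lemma 1.** *Let $R=\mathsf{Pos}(\Psi,p)$ and $N=|S|$. There are functions $r_j:S\to\{0,\dots,N\}$, for odd $j<d$, such that $r_1=0$ on $\mathsf{Lim}(\Psi,p)$, $r_1=N$ exactly outside $R$, and every $s\in R$ satisfies*
$$\forall w_1\,\exists w_2\,\forall w_3\cdots:\quad \Psi_s\Big(\sum_{\text{odd }j\le p(s)}\big(w_{j+1}\mathbf 1_{\{r_j>r_j(s)\}}-w_j\mathbf 1_{\{r_j<r_j(s)\}}\big)\Big)\ \lhd_s\ 0. \tag{2}$$

*Proof.* For a tuple $\alpha=(\alpha_1,\alpha_3,\dots,\alpha_{d-1})$ of natural numbers, set $Z_0^\alpha=R$. Then define, for $j=1,3,\dots,d-1$ in turn,
$$F^\alpha_j(X)=\nu Z_{j+1}\cdots\nu Z_d.\ \mathsf{Pre}(Z_1^\alpha,\dots,Z_{j-1}^\alpha,X,Z_{j+1},\dots,Z_d),$$
$$Z_j^\alpha=(F_j^\alpha)^{\alpha_j}(\varnothing),\qquad Z_{j+1}^\alpha=(F_j^\alpha)^{\alpha_j+1}(\varnothing),$$
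where the fixpoints alternate as in $\mathsf{Win}$. The fixpoint equations give
$$Z_{j-1}^\alpha=\bigcup_{i\ge0}(F_j^\alpha)^{i+1}(\varnothing)\qquad\text{and}\qquad Z_d^\alpha=\mathsf{Pre}(Z_1^\alpha,\dots,Z_d^\alpha).$$
So all these sets are contained in $R$. Moreover, for even $j$, the set $Z_j^\alpha$ is the union of the $Z_d^\beta$ over the tuples $\beta$ that agree with $\alpha$ on the indices below $j$.

For $s\in R$, let $\mathrm{sig}(s)$ be the lexicographically least $\alpha$ with $s\in Z_d^\alpha$. Let $\mathrm{sig}_j(s)$ be its restriction to the indices up to $j$. Let $r_j(s)$ be the number of values taken by $\mathrm{sig}_j$ on $R$ that are lexicographically smaller than $\mathrm{sig}_j(s)$. Outside $R$, let $r_j=N$. The claims about $r_1$ follow, since $Z_2^\alpha=\mathsf{Lim}(\Psi,p)$ when $\alpha_1=0$.

Let $\alpha=\mathrm{sig}(s)$ and let $j$ be odd. The description of $Z_{j+1}^\alpha$ as a union gives $Z^\alpha_{j+1}\subseteq\{r_j\le r_j(s)\}$. The set $Z_j^\alpha$ is empty if $\alpha_j=0$. Otherwise it equals $Z_{j+1}^\beta$, where $\beta$ is $\alpha$ with $\alpha_j$ decreased by one. In both cases $Z_j^\alpha\subseteq\{r_j<r_j(s)\}$.

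Since $s\in\mathsf{Pre}(Z_1^\alpha,\dots,Z_d^\alpha)$, monotonicity of $\Psi_s$ now turns (1) into (2). When $p(s)$ is odd, (2) has one additional term, with weight $w_{p(s)+1}$. The strict inequality in (1) leaves room for it. ∎

### 3.2 From Ranks to Potentials

**Lemma 2.** *From every state of $\mathsf{Pos}(\Psi,p)$ there is a $\Psi$-potential for $\mathsf{Parity}(p)$ of cost less than 1. From every state of $\mathsf{Lim}(\Psi,p)$ there are such potentials of arbitrarily small cost.*

*Proof.* Take $R$, $N$ and $r_j$ from Lemma 1. For each $s\in R$, fix a choice of witnesses in (2), so that $w_{j+1}$ is a function of $w_1,\dots,w_j$. Let $\varepsilon>0$.

*Step 1: functions on states.* Let $n=(n_2,n_4,\dots,n_d)$ be a vector of natural numbers. For odd $j$ in increasing order, we define a bound $\kappa_j>0$, a function $u_j:S\to[0,\kappa_j]$, and weights $w_j(s),w_{j+1}(s)$ for the states $s\in R$ with $p(s)\ge j$.

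Suppose that $\kappa_j$ is given, and put $\gamma_0=\kappa_j$. For $i=0,\dots,N-1$, do the following.

- For each $s\in R$ with $p(s)\ge j$ and $r_j(s)=i$, set $w_j(s)=\gamma_i$, and let $w_{j+1}(s)$ be the witness for $w_1(s),\dots,w_j(s)$.
- Let $\gamma_{i+1}$ be half the minimum of $\gamma_i$ and these witnesses.

Set $u_j(s)=\gamma_1+\dots+\gamma_{r_j(s)}$ for all $s\in S$. Since $\sum_{t>i}\gamma_t\le2\gamma_{i+1}$, every $s\in R$ with $p(s)\ge j$ satisfies the pointwise inequality
$$u_j-u_j(s)\le w_{j+1}(s)\mathbf 1_{\{r_j>r_j(s)\}}-w_j(s)\mathbf 1_{\{r_j<r_j(s)\}}.$$
Write $u_{\le i}=\sum_{\text{odd }j\le i}u_j$. By (2), the *slack*
$$\mathrm{sl}(s)=u_{\le p(s)}(s)-\Psi_s(u_{\le p(s)})$$
of a state $s\in R$ is nonnegative, and it is positive if $p(s)$ is odd.

It remains to specify the bounds. Let $\kappa_1=1$, and for $j\ge3$ let
$$\kappa_j=\frac1{2d}\min\Big(\{\varepsilon2^{-n_i}: i<j\text{ even}\}\cup\{\mathrm{sl}(s): s\in R,\ p(s)<j\text{ odd}\}\Big).$$
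This refers only to functions already constructed. We indicate the dependence on $n$ by a superscript. The function $u_j^n$ depends only on the $n_i$ with $i<j$, and $\mathrm{sl}^n(s)$ only on the $n_i$ with $i<p(s)$.

The function $u_1$ depends on neither $n$ nor $\varepsilon$. Let $\theta=\gamma_1+\dots+\gamma_N$ be the sum of the gaps used for $u_1$. Then $u_1=\theta$ outside $R$, $u_1<\theta$ on $R$, and $u_1=0$ on $\mathsf{Lim}(\Psi,p)$.

*Step 2: a function on sequences.* Let $h=s_0\dots s_m$ with $s_0,\dots,s_{m-1}\in R$. Let $n_i(h)$ be the number of $t<m$ with $p(s_t)=i$. Define
$$L(h)=u^{n(h)}_{\le d}(s_m)+\varepsilon\sum_{i\text{ even}}2^{-n_i(h)}+\frac12\sum_{t<m,\ p(s_t)\text{ odd}}\mathrm{sl}^{\,n(s_0\dots s_t)}(s_t).$$
Denote the sum of the last two terms by $c(h)$. Suppose that $s=s_m\in R$, and put $i=p(s)$ and $n=n(h)$. Extending $h$ by one state does not change the functions $u_j$ with $j\le i$.

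- If $i$ is even, then $c$ decreases by $\varepsilon2^{-n_i-1}$. The new functions $u_j$ with $j>i$ sum to at most this amount. Hence $L(hs')\le u^n_{\le i}(s')+c(h)$.
- If $i$ is odd, then $c$ increases by $\mathrm{sl}^n(s)/2$. The functions $u_j$ with $j>i$ sum to at most $\mathrm{sl}^n(s)/2$. Hence $L(hs')\le u^n_{\le i}(s')+\mathrm{sl}^n(s)+c(h)$.

In both cases,
$$\Psi_s\big(s'\mapsto L(hs')\big)\le u^n_{\le i}(s)+c(h)\le L(h).$$

Consider an infinite sequence that violates $\mathsf{Parity}(p)$. If it leaves $R$, then $L\ge\theta$ at the first exit. Otherwise, let $i$ be the least priority that occurs infinitely often, which is odd. The counters with index below $i$ are eventually constant, and so are the positive slacks of the states of priority $i$. Hence $L$ tends to infinity.

Now let $\ell=L/\theta$ until the first prefix where $L\ge\theta$, and let $\ell=1$ from that prefix on. Then $\ell$ satisfies (P1) and (P2). Its cost is at most $(u_1(s_0)+d\varepsilon)/\theta$, which gives both claims as $\varepsilon\to0$. ∎

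For an announcement game $H$ with priorities in $\{2,\dots,d\}$, write $\mathsf{Lim}(H)=\mathsf{Lim}(\Phi,p)$.

**Lemma 3.** *From every state in $\mathsf{Lim}(H)$ there are $\Phi$-potentials for $\mathsf{Parity}(p)$ of arbitrarily small cost. From every other state there is a $\Phi^*$-potential for the complement of $\mathsf{Parity}(p)$ of cost less than 1.*

*Proof.* When $Z_1=\varnothing$, the weight $w_1$ plays no role in (1). Negate (1), replace $Z_2,\dots,Z_d$ by their complements, and use $\Phi^*_s(-f)=-\Phi_s(f)$. After lowering all indices by one, the result is condition (1) for $\Phi^*$ and $p-1$. By duality of least and greatest fixpoints,
$$S\setminus\mathsf{Lim}(\Phi,p)=\mathsf{Pos}(\Phi^*,p-1).$$
Since $\mathsf{Parity}(p-1)$ is the complement of $\mathsf{Parity}(p)$, Lemma 2 gives both statements. ∎

## 4 Limit-Sure Winning

### 4.1 Examples

Both examples have environments $e_1$ and $e_2$. In any round, the controller may end the game by naming an environment, and it then wins if and only if the name is right.

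**Imitation and risk.** In the first example, naming the environment is the only way to win. The controller may also *watch* or *probe*, while the dealer secretly plays *idle* or *trap*. A red or black card is then shown and the game repeats, except that probing into a trap loses. The table gives the probability of red in $(e_1,e_2)$.

| | idle | trap |
|---|---|---|
| watch | $(1/2,\ 1/2)$ | $(2/3,\ z)$ |
| probe | $(2/3,\ 1/3)$ | loss |

Let $z=3/4$. The dealer can trap with probability 1 in $e_1$ and $2/3$ in $e_2$. Watching then shows red with probability $2/3$ in both environments, and probing loses with probability at least $2/3$. So the value is below 1.

Let $z=1/3$. If the dealer never traps, probing is safe and informative. If he traps with positive probability in some environment, watching is informative. By Theorem 7 below, the value is 1.

The two games have the same supports and the same pairs of actions with environment-dependent outcomes. These data therefore do not determine the answer.

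**Cheating with bounded evidence.** In the second example, the controller may draw cards forever, and it then wins if it sees finitely many jokers. The dealer may cheat at any draw. If he cheats with probability $y$, the probabilities of red, black and joker are
$$\Big(\tfrac12,\tfrac{1-y}2,\tfrac y2\Big)\text{ in }e_1,\qquad\Big(\tfrac{1-y}2,\tfrac12,\tfrac y2\Big)\text{ in }e_2 .$$
No distribution that allows a joker is possible in both environments. One might expect the controller either to see finitely many jokers or to learn the environment.

This is false. Let $y=1/(n+1)$ at the $n$-th draw. Almost surely there are infinitely many jokers. The geometric mean of the two distributions has mass $\sqrt{1-y}+y/2\ge1-y^2/2$, and the product of these masses over all draws is positive. By Kakutani's theorem [17], the two laws of the card sequence are equivalent. So the environment cannot be named with arbitrarily small error.

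### 4.2 The Affinity Game

We prove two statements that are stronger than winning and losing. A pair $(q,K)$ is *certified* if for every $\varepsilon>0$ there are a strategy $\sigma$ and a set of histories, called *alarms*, such that:

- every run from $q$ that violates $\varphi$ has an alarm as a prefix;
- for all $e\in K$ and all $\tau$, an alarm occurs with probability at most $\varepsilon$ under $\mathbb P_q^{\sigma,\tau}(G[e],\cdot)$.

The pair $(q,K)$ is *spoiled* if there are $c>0$ and counter-strategies $(\tau_e)_{e\in K}$ such that
$$\sum_{e\in K}\mathbb P_q^{\sigma,\tau_e}(G[e],\neg\varphi)\ge c\qquad\text{for all }\sigma .$$
If $(q,K)$ is certified then $q\in\mathsf{LS}(K)$, and if it is spoiled then $q\notin\mathsf{LS}(K)$. Every pair $(q,\varnothing)$ is certified, by raising the alarm immediately.

Until Theorem 7, fix $K$ with $k=|K|\ge1$, and assume inductively that every pair $(q,U)$ with $U\subsetneq K$ is certified or spoiled. Call $U$ *losing at $q$* if $U\subsetneq K$ and $q\notin\mathsf{LS}(U)$. Such a set is nonempty. The states with no losing set form
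$$W=\bigcap_{e\in K}\mathsf{LS}(K\setminus\{e\}).$$

The *affinity game* $H_K$ is an announcement game on $S=W\cup\{\top,\bot\}$. The states $\top$ and $\bot$ are sinks with priorities 2 and 3. A state $q\in W$ keeps its priority and its action set $A_q$. Its announcements are the tuples $y=(y_e)_{e\in K}\in\mathcal D(B_q)^K$.

Given $q$, $y$ and $a$, let
$$\pi_e=\sum_{b\in B_q}y_e(b)\,\delta_e(q,a,b),\qquad \mathrm{risk}(q')=\max_{U\text{ losing at }q'}\ \min_{e\in U}\pi_e(q')\quad(q'\notin W).$$
The transition probabilities are
$$P_{q,y,a}(q')=\prod_{e\in K}\pi_e(q')^{1/k}\quad(q'\in W),\qquad P_{q,y,a}(\bot)=\frac1k\sum_{q'\notin W}\mathrm{risk}(q'),$$
and the remaining mass goes to $\top$. This mass is nonnegative, because each $q'\in Q$ contributes at most $\frac1k\sum_e\pi_e(q')$ to the two expressions. All probabilities are continuous in $y$.

The definition of risk reflects that leaving $W$ is harmful only if all environments of some losing set remain plausible afterwards.

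### 4.3 Discarding Environments

The controller will keep a score for each environment. After playing $a$ and observing $q'$, it multiplies the score of $e$ by a factor $m_e(a,q')$. A high score is evidence against $e$. The next lemma provides a mixed action and suitable factors, neither of which depends on the opponent's move.

**Lemma 4.** *Let $q\in W$, $f:W\to(0,\infty)$ and $M>0$. Suppose that for every announcement $y$ there is $a\in A_q$ with*
$$\sum_{q'\in W}P_{q,y,a}(q')f(q')+kM\cdot P_{q,y,a}(\bot)<1. \tag{3}$$
*Then there are $x\in\mathcal D(A_q)$ and numbers $m_e(a,q')\ge0$ such that:*

1. *$\sum_{a,q'}x(a)\,\delta_e(q,a,b)(q')\,m_e(a,q')\le1$ for all $e\in K$ and $b\in B_q$;*
2. *$\prod_{e\in K}m_e(a,q')^{1/k}\ge f(q')$ for all $a$ and all $q'\in W$;*
3. *$\sum_{e\in U}m_e(a,q')\ge M$ for all $a$, all $q'\notin W$ and all $U$ losing at $q'$.*

*Proof.* Let $\mathcal M$ be the set of nonnegative arrays $(m_e(q'))_{e,q'}$ that satisfy the inequalities of items 2 and 3. It is nonempty, and it is convex because the geometric mean is concave. For $a\in A_q$ and $m\in\mathcal M$, define $v_{a,m}\in\mathbb R^{K\times B_q}$ by
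$$v_{a,m}(e,b)=\sum_{q'}\delta_e(q,a,b)(q')\,m_e(q').$$

It suffices to find a convex combination of these vectors with all coordinates at most 1. Indeed, we can then let $x(a)$ be the total weight of the vectors with action $a$, and $m(a,\cdot)$ the weighted average of their arrays. If $x(a)=0$, any array in $\mathcal M$ will do.

Suppose that there is no such combination. Separate the convex hull of the vectors from the set $\{v:v\le\mathbf 1\}$ by a hyperplane. Its normal is nonnegative, so we obtain a distribution $\xi$ on $K\times B_q$ with $\langle\xi,v_{a,m}\rangle\ge1$ for all $a$ and $m$. Write $\xi(e,b)=\lambda_e\,y_e(b)$ with $\lambda\in\mathcal D(K)$ and $y_e\in\mathcal D(B_q)$. Let $a$ satisfy (3) for this $y$. Then
$$\langle\xi,v_{a,m}\rangle=\sum_{q'}\sum_e\lambda_e\pi_e(q')m_e(q'),$$
and we can minimize over $m$ separately for each $q'$.

For $q'\in W$, the infimum of the inner sum subject to item 2 is
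$$k\,f(q')\prod_e\big(\lambda_e\pi_e(q')\big)^{1/k}\ \le\ f(q')\,P_{q,y,a}(q').$$
The value of the infimum is given by the inequality of arithmetic and geometric means, and it is 0 if some coefficient vanishes. The bound uses $k\prod_e\lambda_e^{1/k}\le\sum_e\lambda_e=1$.

For $q'\notin W$, set $m_e(q')=M$ if $\pi_e(q')\le\mathrm{risk}(q')$, and $m_e(q')=0$ otherwise. Every losing set contains an environment of the first kind, so item 3 holds. The inner sum is at most $M\cdot\mathrm{risk}(q')$.

Thus $\inf_m\langle\xi,v_{a,m}\rangle$ is at most the left-hand side of (3), a contradiction. ∎

**Lemma 5.** *If $q\in W\cap\mathsf{Lim}(H_K)$, then $(q,K)$ is certified.*

*Proof.* Let $0<\varepsilon<1$, and put
$$T=2/\varepsilon,\qquad\eta=k^{-2}(3T)^{-(k+1)}.$$
By Lemma 3, there is a $\Phi$-potential $\ell$ from $q$ of cost at most $\eta$. Since $\bot$ is a sink of odd priority, (P1) and (P2) imply that $\ell(h\bot)=1$ for all $h$. For a state sequence $h$ in $W$ with $n$ steps, let
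$$\psi(h)=\ell(h)+\eta(1+2^{-n}).$$
Then $\psi(h)\ge\eta$ and $\psi(q)\le3\eta$.

Let $h$ end in $s$. By (P1), for every $y$ there is $a$ such that
$$\sum_{q'\in W}P_{s,y,a}(q')\psi(hq')+P_{s,y,a}(\bot)\le\ell(h)+\eta(1+2^{-n-1})<\psi(h).$$
So Lemma 4 applies at $s$ with $f(q')=\psi(hq')/\psi(h)$ and $M=1/(k\psi(h))$. Let $x^h$ and $m^h$ be the resulting mixed action and factors.

*The strategy.* Start with scores $t_e=1$ for all $e\in K$. After the state sequence $h$, draw $a$ from $x^h$, observe $q'$, and multiply each $t_e$ by $m^h_e(a,q')$. This phase ends as soon as $q'\notin W$ or some score is at least $T$. At that point, let $K'=\{e\in K:t_e<T\}$.

We show below that $K'\subsetneq K$ and $q'\in\mathsf{LS}(K')$. Hence $(q',K')$ is certified. The controller continues with the strategy and the alarms for this pair, with error $\varepsilon/2$.

*Bounds during the phase.* By item 2 of Lemma 4, as long as the states remain in $W$,
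$$\prod_et_e^{1/k}\ge\frac{\psi(h)}{\psi(q)}\ge\frac{\psi(h)}{3\eta}\ge\frac13.$$
Before the phase ends, all scores are below $T$. Therefore
$$\psi(h)<3\eta T<1\qquad\text{and}\qquad t_e\ge3^{-k}T^{1-k}\ \text{ for all }e\in K. \tag{4}$$

*The end of the phase.* If the phase ends in $q'\in W$, then some score has reached $T$. So $K'\subsetneq K$, and $q'\in W\subseteq\mathsf{LS}(K')$.

Suppose that it ends by a step from $h$ to $q'\notin W$, and let $U$ be losing at $q'$. By item 3, some $e\in U$ receives a factor of at least $M/k=1/(k^2\psi(h))$. By (4), its new score is at least
$$\frac{3^{-k}T^{1-k}}{3k^2\eta T}=T.$$
So $K'$ contains no losing set. At least one losing set exists, so $K'\subsetneq K$. As $K'$ is not itself losing, $q'\in\mathsf{LS}(K')$.

*The alarms.* If the phase never ends, then $\ell<1$ on all prefixes by (4), and the run satisfies $\varphi$ by (P2). If the phase ends and the run violates $\varphi$, then the continuation raises an alarm.

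Finally, fix $e\in K$ and a counter-strategy. Conditionally on the entire past, the two actions of a round are independent. By item 1, the score $t_e$, stopped at the end of the phase, is thus a nonnegative supermartingale in environment $e$. By the maximal inequality, it reaches $T$ with probability at most $1/T=\varepsilon/2$. If the phase ends with $t_e<T$, then $e\in K'$, and an alarm follows with conditional probability at most $\varepsilon/2$. ∎

### 4.4 Concealing the Environment

**Lemma 6.** *If $q\in Q$ is not in $W\cap\mathsf{Lim}(H_K)$, then $(q,K)$ is spoiled.*

*Proof.* By the induction hypothesis, $(q',U)$ is spoiled whenever $U$ is losing at $q'$. Fix spoiling counter-strategies for these finitely many pairs, with a common constant $c'>0$. This already settles the case $q\notin W$.

Let $q\in W\setminus\mathsf{Lim}(H_K)$. By Lemma 3, there is a $\Phi^*$-potential $\ell$ from $q$ for the complement of the parity objective, of cost $1-c$ with $c>0$. For each state sequence $h$, let $y(h)$ be an announcement attaining the minimum in (P1).

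*The counter-strategies.* While the state sequence $h$ remains in $W$, the counter-strategy $\tau_e$ plays $y_e(h)$. Suppose that the run first leaves $W$ by action $a$ to state $q'$. Let $U$ be a losing set attaining the maximum in $\mathrm{risk}(q')$ for $y(h)$ and $a$, chosen in the same way for all $e$. If $e\in U$, then $\tau_e$ continues with the spoiling counter-strategy of $e$ for $(q',U)$. Otherwise it continues arbitrarily.

Fix a strategy $\sigma$. Write $\mathbb P_e=\mathbb P_q^{\sigma,\tau_e}(G[e],\cdot)$ and $\Lambda=\sum_{e\in K}\mathbb P_e(\neg\varphi)$. We bound $\Lambda$ from below.

Let $\mathbb P_H$ be the measure on runs of $H_K$ obtained when the opponent announces $y(h)$ and the controller follows $\sigma$ until a sink is reached. Under $\mathbb P_H$, the potential $\ell$ is a nonnegative supermartingale. It reaches 1 on every run that satisfies the parity objective, so these runs have probability at most $1-c$. Hence
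$$\mathbb P_H(\text{stay in }W\text{ and violate }\varphi)+\mathbb P_H(\text{reach }\bot)\ge c. \tag{5}$$
By the definition of $H_K$, every history $\rho$ within $W$ satisfies
$$\mathbb P_H(\rho)=\prod_{e\in K}\mathbb P_e(\rho)^{1/k}, \tag{6}$$
where we identify a history with its cylinder.

Let $\theta=(c/2k)^k$. Call a history $\rho$ within $W$ *skewed* if $\mathbb P_e(\rho)<\theta\,\mathbb P_H(\rho)$ for some $e$. Call it *balanced* if none of its prefixes, itself included, is skewed. We split the event in (5) into three parts.

*Runs with a skewed prefix.* Let $\Sigma_e$ be the set of minimal skewed histories for which $e$ is a witness. Their cylinders are disjoint. By (6) and Hölder's inequality,
$$\sum_{\rho\in\Sigma_e}\mathbb P_H(\rho)\le\prod_{e'\in K}\Big(\sum_{\rho\in\Sigma_e}\mathbb P_{e'}(\rho)\Big)^{1/k}\le\Big(\sum_{\rho\in\Sigma_e}\mathbb P_e(\rho)\Big)^{1/k}\le\theta^{1/k}.$$
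So these runs have $\mathbb P_H$-probability at most $k\theta^{1/k}=c/2$.

*Runs that stay in $W$ and remain balanced.* Let $C$ be the set of these runs. For a history $\rho$, sum the inequality $\mathbb P_H(\rho')\le\mathbb P_e(\rho')/\theta$ over the balanced extensions $\rho'$ of $\rho$ of length $n$, and let $n\to\infty$. This gives $\mathbb P_H(C\cap\rho)\le\mathbb P_e(C\cap\rho)/\theta$. The inequality extends from cylinders to Borel sets by the monotone class theorem. In particular,
$$\mathbb P_H(C\setminus\varphi)\le\Lambda/\theta. \tag{7}$$

*Runs that enter $\bot$ from a balanced history.* For a balanced $\rho$, an action $a$ and $q'\notin W$, let $U$ be the set selected by the counter-strategies. Then
$$\mathbb P_H(\rho)\,\sigma(\rho)(a)\,\mathrm{risk}(q')\le\frac1\theta\min_{e\in U}\mathbb P_e(\rho aq').$$
After $\rho aq'$, the controller follows the same residual strategy in all environments. Since $(q',U)$ is spoiled,
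$$c'\min_{e\in U}\mathbb P_e(\rho aq')\le\sum_{e\in U}\mathbb P_e(\rho aq'\cap\neg\varphi).$$
The cylinders $\rho aq'$ are disjoint. Summing over them shows that this part has $\mathbb P_H$-probability at most $\Lambda/(\theta c')$.

Substituting the three bounds into (5) gives $c\le c/2+\Lambda(1+1/c')/\theta$. So $\Lambda$ has a positive lower bound that does not depend on $\sigma$. ∎

### 4.5 Characterization and Algorithm

Lemmas 5 and 6 complete the induction on $|K|$.

**Theorem 7.** *In a multiple-environment game with a parity objective, every nonempty $K\subseteq E$ satisfies*
$$\mathsf{LS}(K)=\mathsf{Lim}(H_K)\cap Q.$$
*Moreover, $(q,K)$ is certified if $q\in\mathsf{LS}(K)$, and spoiled otherwise.*

The second statement is a form of determinacy. Draw the environment from any prior with full support, and let the opponent choose one counter-strategy per environment. Then the sup-inf probability of $\varphi$ is 1 if and only if the inf-sup probability is 1. This is not an instance of a general minimax theorem for such games: with incomplete information, maxmin and minmax can differ, as Sorin showed for long-run average payoffs [22].

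To evaluate $\mathsf{Lim}(H_K)$, we use two results from real algebraic geometry.

- The existential theory of the reals is in PSPACE [9].
- An existential formula of size $n$, with exponents in unary, is equivalent to a quantifier-free formula whose polynomials have integer coefficients, with degrees and coefficient bit lengths at most $2^{n^{O(1)}}$ [4].

**Lemma 8.** *Given an oracle for the sets $\mathsf{LS}(U)$ with $U\subsetneq K$, membership in $\mathsf{Pre}(\varnothing,Z_2,\dots,Z_d)$ for the operator $\Phi$ of $H_K$ is decidable in polynomial space.*

*Proof.* Fix a state $s$, and let $\Gamma(w)$ be the inequality in (1), where $w=(w_2,\dots,w_d)$. Its negation says that there is $y$ such that, for all $a$, the expectation of the function in (1) is positive (nonnegative if $p(s)$ is odd).

*An existential description.* For each $a$ and each $q'\notin W$, fix an ordering $e_1,\dots,e_k$ of $K$. Consider only the announcements for which $\pi_{e_1}(q')\ge\dots\ge\pi_{e_k}(q')$. Then $\mathrm{risk}(q')=\pi_{e_i}(q')$, where $i$ is the least index such that $\{e_1,\dots,e_i\}$ contains a losing set. By monotonicity of $\mathsf{LS}$, this is the least $i<k$ with $q'\notin\mathsf{LS}(\{e_1,\dots,e_i\})$, or $k$ if there is none. The oracle determines it.

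Each geometric mean is described by a variable $g\ge0$ with $g^k=\prod_e\pi_e(q')$, using auxiliary variables for the $\pi_e(q')$. So $\neg\Gamma(w)$ is a disjunction, over the choices of orderings, of existential formulas of polynomial size. (For a sink, one formula suffices.) These formulas can be enumerated in polynomial space.

By quantifier elimination, the truth of $\Gamma(w)$ is determined by the signs of integer polynomials in $w$ whose degrees and bit lengths are at most some $\Delta=2^{\mathrm{poly}(|G|)}$. We do not compute these polynomials.

*Removing the alternation.* Let $D$ be the least power of two greater than $(2d+1)\Delta$. Put $w_1=1/2$, and consider the region
$$\Omega=\{w:\ 0<w_j\le w_{j-1}^D\text{ for }j=2,\dots,d\}.$$
Each of the nonzero polynomials has constant sign on $\Omega$. To see this, select its monomial with the least exponent of $w_d$, breaking ties by the exponent of $w_{d-1}$, and so on. For any other monomial, let $j$ be the largest index where the exponents differ. Its ratio to the selected monomial is at most
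$$w_j\,w_{j-1}^{-d\Delta}\le2^{-(D-d\Delta)}.$$
There are at most $2^{d\Delta}$ monomials, with coefficients of absolute value at most $2^\Delta$. So the selected term determines the sign, and $\Gamma$ has a constant truth value on $\Omega$.

The property $\Gamma$ is preserved by decreasing a weight of even index or increasing a weight of odd index. This remains true after quantifying the later weights. Hence each quantifier in (1), whether existential or universal, can be replaced by "for all sufficiently small positive $w_j$". It follows that (1) holds if and only if $\Gamma$ holds on $\Omega$.

We therefore test $\Gamma$ at the single point given by $w_j=w_{j-1}^D$. This point is defined by polynomially many squarings, which we add to each existential formula. Each resulting sentence is decided in polynomial space. ∎

For Büchi objectives, linear programming is enough.

**Lemma 9.** *For a Büchi objective, and with the same oracle, $\mathsf{Lim}(H_K)$ is computable in polynomial time.*

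*Proof.* Only $Y=Z_2$ and $X=Z_3$ matter, and the fixpoint has the form $\nu Y\mu X$. We can start the iterations at $Y=S\setminus\{\bot\}$ and $X=\{\top\}$, so that always $\top\in X\subseteq Y$ and $\bot\notin Y$. Polynomially many tests of (1) are needed.

Fix $s\in W$. Say that $y$ *exposes* $a$ if $P_{s,y,a}(S\setminus Y)>0$. This holds if and only if, for some $q'$, the set $\{e:\pi_e(q')>0\}$ either equals $K$ with $q'\in W\setminus Y$, or contains a set losing at $q'$. So exposure can be tested in polynomial time, and it depends monotonically on the support of $y$ alone.

Say that $y$ *masks* $a$ if $P_{s,y,a}(Y\setminus X)=1$. By the equality case of the inequality of arithmetic and geometric means, this holds if and only if all $\pi_e$ are equal and supported in $Y\setminus X$. These are linear constraints on $y$.

If $p(s)=2$, then (1) fails if and only if some $y$ exposes all actions. It suffices to test one $y$ of full support.

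If $p(s)=3$, then (1) says that for all $y$ and all $w_3>0$, some $a$ satisfies $P_{s,y,a}(S\setminus Y)<w_3P_{s,y,a}(X)$. (By homogeneity we may take $w_2=1$.) As there are finitely many actions, (1) fails if and only if some $y$ exposes or masks each action.

To search for such a $y$, maintain a set $I$ of actions that every solution must mask, starting with $I=\varnothing$. If no announcement masks all of $I$, there is no solution. Otherwise, compute by linear programming an announcement $y$ that masks all of $I$ and has the largest possible support. If $y$ exposes all actions outside $I$, it is a solution. If not, the remaining actions are exposed by no solution, and we add them to $I$. The search ends after at most $|A_s|+1$ rounds. ∎

**Algorithm overview.** To compute $\mathsf{LS}(K)$:

1. If $K=\varnothing$, return $Q$.
2. Compute $W=\bigcap_{e\in K}\mathsf{LS}(K\setminus\{e\})$ recursively.
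3. Compute $\mathsf{Lim}(H_K)$ by nested fixpoint iteration. Use Lemma 8 for each test, and answer its oracle queries by recursive calls.
4. Return $\mathsf{Lim}(H_K)\cap Q$.

Correctness is Theorem 7. The iteration stores $O(d)$ sets of states and the recursion has depth $|E|$, so the algorithm runs in polynomial space. For Büchi objectives, we tabulate $\mathsf{LS}(K)$ for all $K$ and use Lemma 9. PSPACE-hardness holds already for MEMDPs [11].

**Theorem 10.** *The limit-sure problem for multiple-environment games with parity objectives is PSPACE-complete. For Büchi objectives, including reachability and safety, it is solvable in time $2^{O(|E|)}\cdot\mathrm{poly}(|G|)$.*

### 4.6 Hidden Objectives

In the games of Aumann and Maschler, the hidden parameter determines the payoff. Our reduction covers this as well. Give each environment its own parity objective $\varphi_e$, and define $\mathsf{LS}(K)$ by requiring $\varphi_e$ in environment $e$.

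**Theorem 11.** *The limit-sure problem with one parity objective per environment is in EXPTIME.*

*Proof.* The objective $\varphi_K=\bigcap_{e\in K}\varphi_e$ is a Streett condition with $O(|E|d)$ pairs. By the index appearance record construction [8], it is recognized by a deterministic parity automaton with exponentially many states and $O(|E|d)$ priorities.

Take the product of $H_K$ with this automaton, leaving $\top$ and $\bot$ unchanged. We claim that $q\in\mathsf{LS}(K)$ if and only if $q\in W$ and the initial product state for $q$ belongs to $\mathsf{Lim}$ of the product. The automaton state is a function of the state sequence, so the potentials of Lemma 3 can be used in the proofs of Lemmas 5 and 6. Two changes are needed.

- In Lemma 5, replace "certified" by "limit-sure winning". A run on which the phase never ends satisfies $\varphi_K$, and hence $\varphi_e$. So $\varphi_e$ fails in environment $e$ with probability at most $\varepsilon/2+\varepsilon/2$.
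- In the definition of "spoiled" and in Lemma 6, use the sum $\sum_e\mathbb P_e(\neg\varphi_e)$. Inequality (7) holds for $\varphi_K$, because $C\setminus\varphi_K$ is the union of the sets $C\setminus\varphi_e$.

For each of the $2^{|E|}$ sets $K$, the fixpoint iteration makes exponentially many tests. Each test involves at most $|Q|+2$ successor states and polynomially many weights. By the proof of Lemma 8, it takes polynomial space, and hence exponential time. ∎

## 5 Almost-Sure Winning

In [11], limit-sure winning is reduced to almost-sure winning. Here we go in the other direction. The alarms of Theorem 7 detect every failure in finite time. So a controller that avoids irreversible mistakes can try again after each failure.

Fix a nonempty $K\subseteq E$. For a triple $t=(q,a,q')$, let
$$K_t=\{e\in K:\delta_e(q,a,b)(q')>0\text{ for some }b\in B_q\}.$$
As for MEMDPs, call $t$ *revealing* if $\varnothing\ne K_t\subsetneq K$. Given $Y\subseteq Q$, an action $a\in A_q$ is *$Y$-safe* if every triple $t=(q,a,q')$ satisfies two conditions:

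- if $K_t=K$, then $q'\in Y$;
- if $t$ is revealing, then $q'\in\mathsf{AS}(K_t)$.

Let $G_Y$ be the game with environments $K$ whose states are those of $Y$ and a winning sink. Only $Y$-safe actions are kept, and revealing transitions are redirected to the winning sink. A state with no $Y$-safe action becomes a losing sink. Let $\Theta(Y)$ be the set of states of $Y$ that are limit-sure winning in $G_Y$.

**Lemma 12.** *If $\mathsf{AS}(K)\subseteq Y$, then $\mathsf{AS}(K)\subseteq\Theta(Y)$. If $\Theta(Y)=Y$, then $Y\subseteq\mathsf{AS}(K)$.*

*Proof.* For the first claim, let $\sigma$ be almost-sure winning for $K$ from $q$. Consider a history from $q$ whose actions have positive probability under $\sigma$, and an environment $e$ that belongs to $K_t$ for all its transitions $t$. In environment $e$, the opponent gives this history positive probability by playing uniformly at random, and can continue with any counter-strategy afterwards. So the residual of $\sigma$ after this history is almost-sure winning in $e$.

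It follows that, until a revealing transition occurs, $\sigma$ stays in $\mathsf{AS}(K)$ and plays only $\mathsf{AS}(K)$-safe actions. These actions are $Y$-safe. So $\sigma$ can be played in $G_Y$, where it wins almost surely, and $q\in\Theta(Y)$.

For the second claim, suppose that $\Theta(Y)=Y$. Then every state of $Y$ has a $Y$-safe action. By Theorem 7 applied to $G_Y$, every state of $Y$ has a strategy and a set of alarms with error $1/2$.

In $G$, play the strategy of the initial state. Whenever an alarm occurs, start a new attempt with the strategy of the current state. If a revealing transition $t$ occurs, switch permanently to an almost-sure winning strategy for $K_t$. Such a strategy exists because the action played was $Y$-safe.

Fix $e\in K$ and a counter-strategy. Conditionally on the past, each attempt ends in an alarm with probability at most $1/2$. So almost surely there is a last attempt. If it ends with a revealing transition $t$, then $e\in K_t$ and the continuation wins almost surely. Otherwise it goes on forever without an alarm, and the run satisfies $\varphi$. ∎

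Starting from $Y=Q$, the iteration $Y\leftarrow\Theta(Y)$ is decreasing. By Lemma 12, it reaches $\mathsf{AS}(K)$ after at most $|Q|$ steps. Each step builds $G_Y$, using recursive calls on proper subsets of $K$, and then applies Theorem 10. The recursion has depth at most $|E|$, so polynomial space suffices. For Büchi objectives, we again tabulate all subsets. PSPACE-hardness holds already for MEMDPs with reachability objectives [26].

**Theorem 13.** *The almost-sure problem for multiple-environment games with parity objectives is PSPACE-complete. For Büchi objectives, it is solvable in time $2^{O(|E|)}\cdot\mathrm{poly}(|G|)$.*
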